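# A Sample-Optimal and Nearly Error-Optimal Deterministic Sparse FFT for Polynomially Structured Fourier Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bittens, Zhang and Iwen gave a deterministic sparse Fourier transform for functions of bandwidth $N$ whose frequencies are the values of $n$ integer polynomials of degree at most $d$ at $1,\dots,B$. For fixed $n$ and $d$ it takes $\mathcal O(B\log^5N/\log B)$ samples, and its error bound multiplies the $\ell^1$ norm of the spectral tail by about $\sqrt B$. For $B\ge\log N$ we reduce the number of samples to $\mathcal O(B\log(2N/B))$, which is optimal for stable recovery. Once $\log B\gg(\log\log N)^4$, the same samples reduce the factor $\sqrt B$ to $B^{-1/2+o(1)}$, and this exponent is also optimal. The sampling points are explicit, and the runtimes are linear in $B$ up to logarithms.

## 1 Introduction

We study the deterministic recovery of a function

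$$f(x)=\sum_{\omega\in S}c_\omega e^{i\omega x},\qquad S=\bigcup_{j=1}^n\{P_j(1),\dots,P_j(B)\},\tag{1}$$

from perturbed samples. Both the coefficients $c_\omega$ and the polynomials $P_j\in\mathbb Z[x]$ are unknown. The case $P_j(x)=x+a_j$ gives the *block sparse* functions. Bittens, Zhang and Iwen [BZI] introduced this model and obtained a sparse Fourier transform (SFT) whose cost is nearly linear in $B$. We determine how many samples the problem requires for fixed $n$ and $d$, and what accuracy those samples allow in nearly linear time.

### 1.1 Related Work

For arbitrary $k$-sparse spectra, the robust deterministic SFTs of Iwen [Iw], Merhi et al. [MZIC] and Li and Nakos [LN] use $k^2\log^{\mathcal O(1)}N$ samples. Cheraghchi and Indyk [CI] obtain almost linear bounds for the Walsh–Hadamard transform. Kapralov [Ka] needs only $\mathcal O(k\log N)$ samples, but his algorithm is randomized and can fail on each input. A random set of $\mathcal O(k\log^2k\log N)$ points works for all inputs [HR], but that result supplies neither an explicit set nor a sublinear-time decoder.

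Plonka and Wannenwetsch [PW] treat a single block. Cevher et al. [CKSZ] give an adaptive randomized algorithm for several blocks. They also prove a lower bound of order $Bn\log(N/(Bn))$ for nonadaptive $\ell^2/\ell^2$ recovery. For the general model (1), we know of no published improvement on [BZI].

### 1.2 Notation and Setup

Let $I_N=(-\lceil N/2\rceil,\lfloor N/2\rfloor]\cap\mathbb Z$, and assume $d<B$, $Bn<N$ and $N\ge4$. Following [BZI], the set $S$ and the function $f$ in (1) are *$P(n,d,B)$-structured* if the $P_j$ are nonconstant, have degree at most $d$, and have all coefficients and all values $P_j(1),\dots,P_j(B)$ in $I_N$.

The vector $\mathbf c_A$ is the restriction of $\mathbf c$ to $A$, and $\mathbf c^{\rm opt}_k$ keeps its $k$ largest entries. We write $\|\xi\|_{\rm rms}$ for the root mean square of the entries of $\xi$. Lists may contain repetitions, logarithms are to base 2, and

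$$\psi(t)=e^{2\pi it},\qquad\lambda=\frac{\log N}{\log B},\qquad\Xi=\exp\big(C(\log B)^{3/4}\log\log N\big).$$

The constant $C$ is absolute and may change between occurrences, also inside $\Xi$. The symbol $\mathcal O^*$ hides a factor $(2dn)^C$. Runtimes count exact complex arithmetic, exponentials, comparisons, and operations on $\mathcal O(\log N)$-bit integers. They include the construction of the sampling points.

### 1.3 Results

Let $\mathbf c$ be the coefficient vector of a bandlimited function $f+\eta$, where the coefficients of $\eta$ have modulus at most $\varepsilon$. Theorem 1.1 of [BZI] states the bound

$$\|\mathbf c-\mathbf x\|_2\le\|\mathbf c-\mathbf c^{\rm opt}_{Bn}\|_2+\sqrt B\Big(\varepsilon+\frac3{d\sqrt n}\|\mathbf c-\mathbf c^{\rm opt}_{2Bn}\|_1\Big),\tag{2}$$

with $\mathcal O\big(\frac{Bd^2n^3\log^5N}{\log B\log^2(dn)}\big)$ samples and runtime $\mathcal O\big(\frac{Bd^2n^3\log^5N}{\log^2(dn)}\big)$. Our main result is the following.

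**Theorem 1.1.** *Let $B\ge\log N$. There are a list of $\mathcal O^*(B\log(2N/B))$ points, depending only on $n,d,B,N$, and two deterministic algorithms with $Bn$-sparse output $\mathbf x$, as follows.*

*(i) Given the values of a $P(n,d,B)$-structured $f$ at these points, plus an arbitrary noise vector $\xi$, the first algorithm achieves*

$$\|\mathbf c(f)-\mathbf x\|_2\le C\|\xi\|_{\rm rms}$$

*in time $\mathcal O^*(B\log B\log N+B\lambda^4)$.*

*(ii) Given the exact values of any function whose coefficient vector $\mathbf c$ is supported in $I_N$, the second algorithm achieves*

$$\|\mathbf c-\mathbf x\|_2\le\|\mathbf c-\mathbf c^{\rm opt}_{Bn}\|_2+\mathcal O^*\Big(\frac{\Xi}{\sqrt B}\Big)\|\mathbf c_{S^c}\|_1$$

*for every $P(n,d,B)$-structured set $S$, in time $B(dn\log N)^{\mathcal O(1)}$.*

Fix $n$ and $d$, and let $\log B/(\log\log N)^4\to\infty$, so that $\Xi=B^{o(1)}$. In the setting of (2) we have $\|\mathbf c_{S^c}\|_1\le2Bn\varepsilon+\|\mathbf c-\mathbf c^{\rm opt}_{2Bn}\|_1$. Part (ii) therefore reproduces the $\varepsilon$-term of (2) up to $B^{o(1)}$ and divides its $\ell^1$-term by $B^{1-o(1)}$.

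The power of $dn$ hidden in Theorem 1.1 is large. The next variant keeps the factor $d^2n^3$. Its sample count, and its runtime in part (i), are at most those of [BZI] for all $n$ and $d$.

**Theorem 1.2.** *If $B\ge dn\log N$, both parts of Theorem 1.1 also hold for a list of*

$$\mathcal O\Big(\frac{Bd^2n^3\log^4N}{\log B\,\log(dn\log N)}\Big)$$

*points. The runtime in (i) is then $\mathcal O(\log N)$ times this number, and $\mathcal O^*$ may be replaced by $\mathcal O$ in (ii).*

To show that Theorem 1.1 is sharp we include two lower bounds. The first adapts the time-localized signals of [CKSZ] to our noise model. The second is the standard Gelfand width argument.

**Proposition 1.3.** *Consider a deterministic algorithm that reads $m$ samples.*

*(i) Suppose it satisfies $\|\mathbf c(f)-\mathbf x\|_2\le\Gamma\|\xi\|_{\rm rms}$ for all $\xi$ and all $f$ with $n$ blocks of length $B$. If it is nonadaptive, or if $n\ge2$, then $m=\Omega_\Gamma(Bn\log(2N/(Bn)))$.*

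*(ii) Suppose $N\ge16m$ and it satisfies the bound in Theorem 1.1(ii) with a factor $\Theta$ in front of $\|\mathbf c_{S^c}\|_1$. Then $\Theta\ge1/(8\sqrt m)$.*

### 1.4 Techniques and Overview

As in [BZI], we split the spectrum modulo $\mathcal O^*(\lambda)$ primes of size about $B$. We can afford only $\mathcal O^*(\log B)$ shifts per prime, so one prime reveals only a short residue of each frequency. Lemma 3.2 constructs short moduli, most of which are injective on all of $S$. It is an integer analogue of expander-based subspace designs [GGH], proved with Forster's change of basis [Fo]. Residues are linked along an expander, as in [GLPS], and grouped by a variant of the clustering method of Larsen et al. [LNNT].

For part (ii) we subtract a first approximation and estimate the remainder with almost $\sqrt B$ further moduli. Direct subtraction would cost almost $B^{3/2}$ operations. We avoid this by recovering generating polynomials from the frequencies already found, after which a remainder tree handles all moduli at once. The further moduli come from Trevisan's reconstruction argument [Tr] with the weak designs of [RRV]. Treating each magnitude scale separately follows [GSTV].

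Section 2 collects standard tools. Sections 3 and 4 prove part (i) of the two theorems, and §5 proves part (ii) of both. The lower bounds are in §6.

## 2 Preliminaries

We use Chebyshev's estimates for primes without comment. Call a prime $p>B$ *good* if no $P_j$ reduces to a constant polynomial modulo $p$. The first two parts of the next lemma are essentially in [BZI, §2].

**Lemma 2.1.** *Every residue class modulo a good prime contains at most $dn$ elements of $S$. At most $n\lambda$ primes $p>B$ are not good. Every prime $p>\max(B,2dN/B)$ is good.*

*Proof.* The arguments $1,\dots,B$ are distinct modulo $p$, and a nonconstant polynomial over $\mathbb F_p$ takes each value at most $d$ times. A prime that is not good divides one of the $n$ leading coefficients. For such a prime, some $P_j$ also has at least $\lceil B/d\rceil$ distinct congruent values in $I_N$, so $N>p(\lceil B/d\rceil-1)\ge pB/(2d)$. ∎

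Medians of complex numbers are taken separately in the real and imaginary parts. Throughout, $\theta\in\{1,2\}$.

**Lemma 2.2.** *If $x$ is the median of $z_1,\dots,z_J$ and $G$ contains at least $3J/4$ indices, then $|x-c|^\theta\le\frac8J\sum_{i\in G}|z_i-c|^\theta$ for every $c\in\mathbb C$.*

*Proof.* At least $J/4$ indices in $G$ satisfy $|\operatorname{Re}(z_i-c)|\ge|\operatorname{Re}(x-c)|$. The same holds for the imaginary parts. ∎

Keeping the $Bn$ largest entries of a vector at most doubles its $\ell^\theta$ distance from any $Bn$-sparse vector. We use this in the last step of the algorithms of §§3–4.

The next lemma is a form of the Chinese remainder list decoder of Goldreich, Ron and Sudan [GRS].

**Lemma 2.3.** *Let $Q,X\ge2$ be integers, $0<\alpha\le1$, and let $q_1,\dots,q_K\in(Q,2Q]$ be distinct primes with $K\log Q>10\alpha^{-2}\log(2X)$. Given one residue for each $q_i$, one can list at most $5/\alpha$ integers that include every $\delta\in[-X,X]$ matching at least $\alpha K$ residues. Both the number of arithmetic operations and the bit length of the operands are $(2/\alpha)^{\mathcal O(1)}K\log Q$.*

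*Proof.* Let $\Pi=\prod q_i\le Q^{2K}$, let $R$ have the given residues, and put $D=\lceil4/\alpha\rceil$. Consider the integer polynomials $F$ of degree less than $D$ with $\Pi\mid F(R)$. The coefficient vectors of $F(Xz)$ form a lattice of determinant $\Pi X^{D(D-1)/2}$. Lattice reduction [LLL] finds $F\ne0$ with

$$|F(\delta)|\le(2X)^DQ^{2K/D}<Q^{\alpha K}\qquad(|\delta|\le X).$$

Every matching prime divides $F(\delta)$, so the desired integers are roots of $F$. They are found by bisection with Sturm sequences. ∎

Finally, fix $\beta=10^{-7}$, $\gamma=10^{-6}$ and $\zeta=\gamma^2/128$. By [LPS] there is an absolute constant $\Delta$ with the following property. For every $M_0$ one can construct, in time $\mathcal O(M_0^2)$, a simple $\Delta$-regular graph $H$ on $M$ vertices with $M_0\le M=\mathcal O(M_0)$, whose normalized adjacency matrix $W$ has norm at most $\beta$ on $\mathbf 1^\perp$. We always take $M_0$ above a sufficiently large absolute constant.

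## 3 Algorithm with an Optimal Number of Samples

### 3.1 Recovery Within One Residue Class

For a list $T$ in $\mathbb Z_m$, give $\mathbb C^T$ the normalized inner product and put $\psi_\rho=(\psi(\rho t/m))_{t\in T}$.

**Lemma 3.1.** *Let $s\ge1$ and $2\le m\le\bar m$. There is a list $T$ in $\mathbb Z_m$, whose length $(2s)^{\mathcal O(1)}\log\bar m$ depends only on $s$ and $\bar m$, and an algorithm mapping each $y\in\mathbb C^T$ to a $50s^3$-sparse vector $z$, such that*

$$y=\sum_\rho x_\rho\psi_\rho+\xi\ \text{ with $x$ $s$-sparse}\quad\Longrightarrow\quad\|z-x\|_2\le5\|\xi\|_{\rm rms}.$$

*The algorithm takes $(2s)^{\mathcal O(1)}\log^2\bar m$ operations, after a setup of $(2s)^{\mathcal O(1)}\log^3\bar m$ operations shared by all $m$. Its integers have $(2s)^{\mathcal O(1)}\log\bar m$ bits.*

*Proof.* Unmarked norms in this proof are rms norms. Put $\tau=1/(5s)$, $\mu=10^{-3}s^{-3}$, $\alpha=\tau^4/512$ and $Y=10\alpha^{-2}\log(2\bar m)$.

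*Construction.* Take $K=\lfloor Y/\log Q\rfloor+1$ primes $q\in(Q,2Q]$, where $Q=\lceil CY\rceil$. Hoeffding's inequality and the method of conditional expectations give lists $T_q$ in $\{0,\dots,q-1\}$, of a common length $\mathcal O(\mu^{-2}\log Q)$, on which every nontrivial character of $\mathbb Z_q$ has mean of modulus at most $\mu$. Combining small primes in this way goes back to [AIKPS]. With $h_0=\mu^{-2}$, let

$$T=\big(\lfloor am/q\rfloor+h\big)_{q,\ a\in T_q,\ 0\le h<h_0}.$$

For $0<|\delta|\le m/2$, the mean of $\psi_\delta$ is a mean over $h$ times a mean over $(q,a)$. If $|\delta|\ge\mu m$, the first factor has modulus at most $\mu$. Otherwise the second is within $2\pi\mu$ of the mean of $\psi(\delta a/q)$. That mean has modulus at most $2\mu$, because at most $\mu K$ of the primes divide $\delta$. Hence $|\langle\psi_\rho,\psi_{\rho'}\rangle|\le9\mu$ for $\rho\ne\rho'$.

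By Gershgorin's theorem, $L$ unit vectors $v_i$ with pairwise inner products of modulus at most $\mu'$ satisfy

$$\sum_i|\langle y,v_i\rangle|^2\le(1+L\mu')\|y\|^2.\tag{3}$$

*Finding large correlations.* For $y\ne0$, (3) shows that at most $50s^2$ residues $\rho$ have $|\langle y,\psi_\rho\rangle|\ge\tau\|y\|$. To find them, try $\mathcal O(h_0/\tau)$ integer centres $\rho_0$, one of which gives $\rho=\rho_0+\delta$ with $|\delta|\le\tau m/(4\pi h_0)$. For this centre, $\psi_\delta$ differs entrywise from $\psi(\delta a/q)$ by at most $\tau/2$.

Let $y_q$ be the part of $y\overline{\psi_{\rho_0}}$ belonging to $q$, and let $w_q(b)$ be its normalized inner product with $(\psi(ba/q))_{a,h}$. The mean of $|w_q(\delta)|$ over $q$ is at least $\tau\|y\|/2$. By Cauchy–Schwarz, $|w_q(\delta)|>\tau\|y_q\|/4$ for at least a fraction $\tau^2/16$ of the primes.

For each $q$, list all $b\in\mathbb Z_q$ satisfying this inequality. By (3) there are at most $32/\tau^2$. For some $i$, the word formed by the $i$th entries of the lists, padded arbitrarily, matches $\delta$ in at least $\alpha K$ places. Apply Lemma 2.3 to every such word and test the candidates.

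*Recovery.* Start with $R=\emptyset$. Let $\sum_{\rho\in R}z_\rho\psi_\rho$ be the orthogonal projection of $y$, and let $y'$ be the residual. If $y'\ne0$, add to $R$ all $\rho$ with $|\langle y',\psi_\rho\rangle|\ge\tau\|y'\|$ and update $z$ and $y'$. Do this $s$ times. As $9\mu\cdot51s^3<1/2$, we always have $\|x-z\|_2\le\sqrt2\|y'-\xi\|$. If $\|y'\|>2\|\xi\|$, then

$$\tfrac12\|y'\|^2\le|\langle y',y-\xi\rangle|\le\tfrac3{\sqrt2}\sqrt s\,\|y'\|\max_{\rho\in\operatorname{supp}x\setminus R}|\langle y',\psi_\rho\rangle|,$$

so a new element of $\operatorname{supp}x$ qualifies. The residual norm never increases and there are at most $s$ such elements. Thus the final residual has $\|y'\|\le2\|\xi\|$, and $\|x-z\|_2\le3\sqrt2\|\xi\|$. ∎

A *$(w,m)$-measurement with sparsity $s$* consists of the samples at $2\pi(a/w+t/m)$ for $0\le a<w$ and $t\in T$. Fast Fourier transforms of length $w$ turn them into the *class sums*

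$$y_\nu(t)=\sum_{\omega\equiv\nu\ (\mathrm{mod}\ w)}c_\omega\psi(\omega t/m)+\xi_\nu(t).$$

We apply Lemma 3.1 to each $y_\nu$. Let $E_\nu$ be the resulting error vector. Summing over the classes that contain at most $s$ signal frequencies gives

$$\sum_\nu\|E_\nu\|_2^2\le25\|\xi\|_{\rm rms}^2,\qquad\sum_\nu\|E_\nu\|_1\le Cs^{3/2}\|\mathbf b\|_1.\tag{4}$$

In the first bound, which follows from Parseval's identity, $\xi$ is the noise on this measurement. The second applies when the noise consists of the values of a function with coefficient vector $\mathbf b$, since then $|\xi_\nu(t)|\le\sum_{\omega\equiv\nu}|b_\omega|$.

### 3.2 Separating Moduli

Put $r=n(d+1)+1$, $D_1=(rB^d)^r$ and $D_2=(rD_1)^r$. Choose the graph $H$ with $M=\mathcal O^*(\lambda)$ and

$$M\ge\max\{n\lambda/\zeta,\ 4r,\ 3\log(rD_2N)/\log B\}.$$

Since $B\ge\log N$, there are distinct primes $p_1,\dots,p_M\in(p_0,2p_0]$ for some $p_0$ with $B\le p_0=\mathcal O^*(B)$. Let $g$ and $h$ be the least positive integers with $B^g\ge D_1$ and $64r^6\beta^{2h}\le\zeta$. Define

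$$m_j=\prod_{v:\ \operatorname{dist}_H(j,v)\le h}p_v^{\,g}.$$

The product has $r^{\mathcal O(1)}$ factors, so $\log m_j=\mathcal O^*(\log B)$. A modulus *separates* a set if the elements of the set have distinct residues.

**Lemma 3.2.** *For every structured $S$ and every $\omega_0\in I_N$, all but $\zeta M$ of the $m_j$ separate $S\cup\{\omega_0\}$.*

*Proof.* Let $a\in\mathbb Z^r\setminus\{0\}$ list $\omega_0$ and the coefficients of all $P_j$. Call $u\in\mathbb Z^r$ *short* if $\|u\|_\infty\le B^d$. Every difference of two elements of $S\cup\{\omega_0\}$ equals $u\cdot a$ for a short $u$. Let $V_v\subseteq\mathbb R^r$ be the span of the short vectors with $p_v^g\mid u\cdot a$.

*Step 1: if $|I|\ge M/2$, then $a\in\sum_{v\in I}V_v^\perp$.* By Cramer's rule, $V_v^\perp$ is spanned by integer vectors with entries bounded by $D_1$. Hence $\bigcap_{v\in I}V_v$ is spanned by integer vectors with entries bounded by $D_2$. If the claim fails, one of them, $u$, has $u\cdot a\ne0$.

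For each $v\in I$, Cramer's rule also gives an integer $1\le\delta\le D_1$ such that $\delta u$ is an integer combination of the short vectors defining $V_v$. Thus $p_v^g\mid\delta\,(u\cdot a)$. Since $p_v^g>D_1$, we get $p_v\mid u\cdot a$. Therefore $B^{|I|}\le rD_2N$, which contradicts the choice of $M$.

*Step 2: many bases of one space.* Start with $I=\{1,\dots,M\}$. Choose a basis of $\sum_{v\in I}V_v^\perp$ from $\bigcup_{v\in I}V_v^\perp$, and remove from $I$ the at most $r$ indices used. Repeat this $\lfloor M/(2r)\rfloor$ times. The spaces obtained are nested and, by Step 1, contain $a$. So one space $F$ occurs $t\ge M/(4r^2)$ times. With $\rho=\dim F$, we have vectors $f_i\in V_{v(i)}^\perp$, $i\le t\rho$, that form $t$ bases of $F$. Each index $v$ is used at most $r$ times.

*Step 3: change of basis.* On linear maps $G:F\to F$ of determinant 1, the function $\Phi(G)=\sum_i\ln\|Gf_i\|^2$ is bounded below by Hadamard's inequality. Choose $G$ within $t/10$ of the infimum, and put $\hat f_i=Gf_i/\|Gf_i\|$. Given a unit vector $w\in F$, compose $G$ with the stretch by $\sqrt2$ along $w$ and the scalar $2^{-1/(2\rho)}$. This changes $\Phi$ by

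$$\sum_i\ln\big(1+\langle\hat f_i,w\rangle^2\big)-t\ln2\ \ge\ -t/10.$$

Consequently $\sum_i\langle\hat f_i,w\rangle^2\ge t/2$.

*Step 4: averaging.* The operators $X_v=\sum_{v(i)=v}\hat f_i\hat f_i^{\,T}$ on $F$ have Frobenius norm at most $r$. Their mean $\bar X$ has least eigenvalue at least $1/(8r^2)$. For $Y_j=\sum_v(W^h)_{jv}X_v$, the spectral bound applied to each entry gives

$$\sum_j\|Y_j-\bar X\|_{\rm Frob}^2\le\beta^{2h}Mr^2.$$

So $Y_j$ is singular for at most $64r^6\beta^{2h}M\le\zeta M$ indices. For any other $j$, the $f_i$ with $\operatorname{dist}_H(j,v(i))\le h$ span $F$. A short $u$ with $m_j\mid u\cdot a$ is orthogonal to all of them, and hence to $a\in F$. ∎

### 3.3 Matching the Residues

A *partial lift* of $H$ is a graph $\tilde H$ whose vertices are divided into fibres indexed by the vertices of $H$. Its edges consist of one partial matching between fibres $j$ and $j'$ for each edge $\{j,j'\}$ of $H$.

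Suppose that a nonempty vertex set $U$ has $u_j$ vertices in fibre $j$. The average degree of the induced graph is at most

$$\frac\Delta{|U|}\sum_{j,j'}W_{jj'}\sqrt{u_ju_{j'}}\ \le\ \Delta\Big(\frac{|U|}M+\beta\Big).\tag{5}$$

In particular, average degree at least $0.9\Delta$ forces $|U|\ge M/2$.

A *core* is a set of at least $(1-\gamma)M$ vertices, at most one per fibre, that induces minimum degree at least $(1-\gamma)\Delta$.

**Lemma 3.3.** *Choose one vertex in each fibre. If at most a fraction $8\zeta$ of the edges of $H$ are missing among these vertices, then they contain a core. Two cores that intersect share at least $M/2$ vertices.*

*Proof.* Repeatedly delete vertices of degree less than $(1-\gamma)\Delta$. Suppose that $a=\lceil\gamma M/4\rceil\le\gamma M/2$ vertices have been deleted. Each has more than $\gamma\Delta$ edges that are missing or lead to another deleted vertex. By (5),

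$$\gamma\Delta a<\gamma^2\Delta M/16+\Delta a(\gamma/2+\beta)\le\gamma\Delta a,$$

which is impossible. So a core remains. The intersection of two cores has minimum degree at least $(1-2\gamma)\Delta$, and (5) applies to it. ∎

The cut repair in the next proof follows the idea of [LNNT]. We give a local version in order to control the runtime.

**Lemma 3.4.** *Given a vertex $v$ of a partial lift, one can find in time $\mathcal O(M^3)$ a family of $\mathcal O(M^{0.4})$ sets, each of size at most $2M$, such that every core containing $v$ lies in one of them.*

*Proof.* Fix a core $\mathcal C\ni v$, and let $A$ be the adjacency matrix of $\tilde H$ divided by $\Delta$.

*Localization.* The restriction of $A$ to $\mathcal C$ is within $\beta+\gamma$ of a rank-one matrix in operator norm. All nontrivial eigenvalues of the simple random walk on $\mathcal C$ therefore have modulus at most $1/4$. After $t=\lceil\log M\rceil$ steps, each of its transition probabilities is at least $1/(2M)$. Hence

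$$(A^t)_{vw}\ge(1-\gamma)^t/(2M)\ge M^{-1.1}\qquad(w\in\mathcal C).$$

Apply $A$ to the indicator of $v$ a total of $t$ times, deleting entries below $M^{-1.2}$ after each step. The supports have size at most $M^{1.2}$, and each entry loses at most $tM^{-1.2}<M^{-1.1}$. So the final support $U$ contains $\mathcal C$.

We process $U$ recursively. First delete vertices of induced degree less than $(1-\gamma)\Delta$ until there are none. This preserves any core contained in $U$. If now $|U|\le2M$, output $U$. Otherwise search for a partition $U=U_1\cup U_2$ with $1\le|U_1|\le|U_2|$ that cuts $b\le\Delta|U_1|/250$ edges. Discard $U$ if the following search fails.

*Finding the cut.* Suppose $\mathcal C\subseteq U$. Let $\mathcal L$ be the Laplacian of the induced graph, and put $K=I-\mathcal L/(2\Delta)$, so $0\preceq K\preceq I$. The test vector $\mathbf 1_{\mathcal C}-\frac{|\mathcal C|}{|U|}\mathbf 1$ shows that $K$ has an eigenvalue at least $1-\gamma$ on $\mathbf 1^\perp$.

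Apply $K$ up to $t'=\lceil\gamma^{-1}\ln|U|\rceil$ times to each vector $\mathbf 1_{\{u\}}-\mathbf 1/|U|$ with $u\in U$. For some $u$, the last iterate has norm at least $(1-\gamma)^{t'}|U|^{-1/2}\ge(1-2\gamma)^{t'}$. Some nonzero iterate $w\perp\mathbf 1$ therefore satisfies $\|Kw\|\ge(1-2\gamma)\|w\|$, which implies $w^T\mathcal Lw\le8\gamma\Delta\|w\|^2$.

Cheeger's inequality [Mi] states that if $0\ne w\perp\mathbf 1$ and $w^T\mathcal Lw\le R\Delta\|w\|^2$, then some threshold cut of $w$ has $b\le\sqrt{2R}\,\Delta|U_1|$. This gives the required cut in time $\mathcal O(|U|^2\log|U|)$.

*Repairing the cut.* Enlarge each $U_i$ within $U$ to a set $U_i^+$. First add, simultaneously, all vertices with at least $\Delta/4$ neighbours in $U_i$. Then repeatedly add any vertex with at least $3\Delta/4$ neighbours in the current set. The first stage adds at most $4b/\Delta$ vertices and leaves at most $5b$ boundary edges. Each later addition reduces their number by at least $\Delta/2$. Thus

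$$|U_i^+|\le|U_i|+14b/\Delta\le|U_i|+|U_1|/10.$$

Recurse on both sets.

If $\mathcal C\subseteq U$, some $U_i$ contains at least $0.45M$ vertices of $\mathcal C$. By the spectral bound, all but $100\beta^2M$ vertices of $H$ have at least $0.35\Delta$ neighbours among the corresponding fibres. So the first stage captures all but $100\beta^2M$ vertices of $\mathcal C$. If $\mathcal C\setminus U_i^+$ were nonempty, (5) would give a vertex in it with at most $0.1\Delta$ neighbours in it. That vertex would have been added in the second stage. Hence $\mathcal C\subseteq U_i^+$.

*Cost.* The set $U_1$ has average degree at least $0.9\Delta$, so $|U_1|\ge M/2$. Therefore

$$|U_1^+|^2+|U_2^+|^2\le|U|^2-|U_1||U_2|\le|U|^2-M^2/4.$$

There are thus $\mathcal O(M^{0.4})$ recursive calls, each costing $\mathcal O(M^{2.4}\log M)$. ∎

### 3.4 Results for Polynomially Structured Functions

For an edge $e=\{j,j'\}$ of $H$ with $j<j'$, put $p_e=p_j$ and $m_e=\operatorname{lcm}(m_j,m_{j'})$. Note that $p_e\mid m_e$. Let $\bar m=\max_em_e$.

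**Algorithm 1** (for $B<\sqrt N$).

1. For each edge $e$, take a $(p_e,m_e)$-measurement with sparsity $dn$. For $\rho\in\mathbb Z_{m_e}$, let $z_e(\rho)$ be the entry at $\rho$ of the output for the class of $\rho$ modulo $p_e$.
2. *Retain* $\rho$ on $e=\{j,j'\}$ if $z_e(\rho)\ne0$ and $|z_e(\rho)|>|z_e(\rho')|$ for every other $\rho'$ congruent to $\rho$ modulo $m_j$ or modulo $m_{j'}$. For each retained $\rho$, join $(j,\rho\bmod m_j)$ to $(j',\rho\bmod m_{j'})$. This defines a partial lift $\tilde H$.
3. Apply Lemma 3.4 to every non-isolated vertex. From each set returned, form three words by reducing its first, second and third vertex in fibre $j$ modulo $p_j$, padding arbitrarily. Decode them by Lemma 2.3 with $\alpha=1/12$ and $X=N$.
4. Call $\omega\in I_N$ *visible* if it is retained on all but a fraction $8\zeta$ of the edges. For each visible candidate from Step 3, set $x_\omega=\operatorname{median}_ez_e(\omega)$. Output the $Bn$ largest entries.

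*Proof of Theorem 1.1(i).* Assume first that $B<\sqrt N$.

*All visible frequencies are found.* If $\omega$ is visible, the vertices $(j,\omega\bmod m_j)$ contain a core $\mathcal C_\omega$ by Lemma 3.3. This core lies in a returned set. At most $M/2$ fibres meet that set in four or more vertices. So one of the three words matches $\omega$ in at least $M/12$ places, and Step 3 finds $\omega$. Distinct visible frequencies have disjoint cores, since otherwise their difference would have $M/2$ prime factors larger than $B$.

*Error.* Call an edge *good* if, at both endpoints $j$, the prime $p_j$ is good and $m_j$ separates $S$. By Lemmas 2.1 and 3.2, all but a fraction $4\zeta$ of the edges are good. Put

$$E_e(\rho)=z_e(\rho)-\sum_{\omega\equiv\rho\ (\mathrm{mod}\ m_e)}c_\omega,\qquad\mathcal E_\theta=\frac2{\Delta M}\sum_{e\text{ good}}\|E_e\|_\theta^\theta.$$

Suppose $\omega\in S$ is not retained on a good edge $e$. Then either $z_e(\omega)=0$, or a competing entry $z_e(\rho')$ is at least as large. In the latter case $\rho'$ is not the residue of any element of $S$, so $|c_\omega|\le|E_e(\omega)|+|E_e(\rho')|$. Each $\rho'$ competes with at most two elements of $S$. Hence the sum of $|c_\omega|^\theta$ over the elements not retained on $e$ is at most $6\|E_e\|_\theta^\theta$. For an invisible frequency, the good edges on which it is not retained make up more than a fraction $4\zeta$ of all edges. Thus

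$$\sum_{\omega\text{ invisible}}|c_\omega|^\theta\le C\mathcal E_\theta.$$

For a visible $\omega$, whether or not it lies in $S$, let $G_\omega$ consist of the good edges that occur in $\mathcal C_\omega$ and whose modulus separates $S\cup\{\omega\}$. These make up at least a fraction $(1-\gamma)^2-6\zeta>3/4$ of the edges. On them, $z_e(\omega)-c_\omega=E_e(\omega)$. For fixed $e$, the frequencies with $e\in G_\omega$ have distinct residues modulo $m_e$, because their cores are disjoint. Lemma 2.2 gives $\sum_{\omega\text{ visible}}|x_\omega-c_\omega|^\theta\le8\mathcal E_\theta$. Altogether the output satisfies

$$\|\mathbf x-\mathbf c\|_\theta^\theta\le C\mathcal E_\theta.\tag{6}$$

The sizes of the measurements differ by at most a factor 2. So (4) yields $\mathcal E_2\le50\|\xi\|_{\rm rms}^2$, which proves the error bound.

*Cost.* There are $\mathcal O^*(\lambda)$ measurements of $\mathcal O^*(B\log B)$ samples each. This makes $\mathcal O^*(B\log N)$ samples, and $\log N\le2\log(N/B)$.

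Steps 1 and 2 take time $\mathcal O^*(B\lambda\log^2B)$ and create $\mathcal O^*(B\lambda)$ non-isolated vertices. Lemma 3.4 then takes total time $\mathcal O^*(B\lambda^4)$ and returns $\mathcal O^*(B\lambda^{1.4})$ sets. Decoding, testing and estimating cost $\mathcal O^*(\lambda\log B)$ per set. The runtime follows from $\lambda^{2.4}\log B\le\lambda^4+\lambda\log^2B$.

*The case $B\ge\sqrt N$.* Take a prime $p\in(2dB,4dB]$, which is good by Lemma 2.1, and put $m=\lceil N/B\rceil<p$. Use one $(p,m)$-measurement with sparsity $dn$ and $\bar m=m$. It has $\mathcal O^*(B\log(2N/B))$ samples. Each $\omega\in I_N$ is determined by its residues modulo $p$ and $m$, so we read its estimate from the corresponding entry and keep the $Bn$ largest. The error bound is (4), and the runtime is $\mathcal O^*(B\log B\log N)$. ∎

## 4 Algorithm for Many Polynomials

*Proof of Theorem 1.2(i).* Let $C_0$ be a large constant and $Q=C_0dn\log N$. Choose $\lceil10dn\log N/\log Q\rceil$ primes $q\in(Q,2Q]$ and $\lceil10n\lambda\rceil$ primes $p\in(2C_0B,4C_0B]$. For every product $w=pq$, take a $(w,N)$-measurement with sparsity 1. Let $z_w(\omega)$ be the entry at $\omega$ of the output for the class of $\omega$ modulo $w$. Output the $Bn$ largest of the medians $x_\omega=\operatorname{median}_wz_w(\omega)$.

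Fix $\omega\in I_N$. At least nine tenths of the $p$ are good. For a good $p$, at most $dn$ elements of $S\setminus\{\omega\}$ are congruent to $\omega$ modulo $p$, and each is congruent to $\omega$ modulo at most $\log N/\log Q$ of the $q$. So for at least a fraction $0.81$ of the moduli $w$, the class of $\omega$ contains no element of $S\setminus\{\omega\}$.

Apply Lemma 2.2 to these moduli and sum over $\omega$. This gives

$$\|\mathbf x-\mathbf c\|_\theta^\theta\le C\operatorname*{mean}_w\sum_\nu\|E_{w,\nu}\|_\theta^\theta,\tag{7}$$

where $\nu$ runs over the classes containing at most one element of $S$. The measurement sizes differ by at most a factor 4, so (4) proves the error bound.

The number of samples is $\mathcal O\big(n\lambda\cdot\frac Q{\log Q}\cdot BQ\log N\big)$, as claimed. The Fourier transforms, Lemma 3.1 and the sorting of the nonzero estimates cost $\mathcal O(\log N)$ per sample. ∎

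## 5 Reducing the Tail Error

Now let $\mathbf c$ be supported in $I_N$, and fix any structured $S$. Run the algorithm of §3 or §4, regarding $\mathbf c_S$ as the signal and $\mathbf c_{S^c}$ as the noise. By (4), (6) and (7) with $\theta=1$, its $Bn$-sparse output $\mathbf z$ satisfies

$$\|\mathbf c-\mathbf z\|_1+\|\mathbf z_{S^c}\|_1\le C(dn)^{3/2}\|\mathbf c_{S^c}\|_1.\tag{8}$$

For the algorithm of §4 the factor $(dn)^{3/2}$ is absent. In this section, *poly* denotes a quantity $(dn\log N)^{\mathcal O(1)}$. A polynomial $R$ *covers* the values $R(1),\dots,R(B)$.

### 5.1 Finding Generating Polynomials

Put $\kappa=1/(16dn\log B)$, $L=\lceil256d/\kappa^2\rceil$ and $\Lambda=9\sqrt d\,L/\kappa$. We use Sudan's algorithm [Su] over $\mathbb Q$. Given at most $L$ integer points in the plane, it lists in polynomial time all polynomials of degree at most $d$ whose graph contains at least $4\sqrt{dL}$ of them.

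**Lemma 5.1.** *Let $Z\subseteq I_N$ with $\Lambda\sqrt B\le|Z|\le Bn$. In time $B\cdot\mathrm{poly}$ one can either find $R\in\mathbb Z[x]$ of degree at most $d$ that covers at least $|Z|/(2dn)$ elements of $Z$, or report failure. Failure implies $|Z\cap S|<|Z|/2$.*

*Proof.* Sort $Z$ and cut it into windows of $L$ consecutive elements, the last possibly shorter. For each window, each ordered pair $v\ne v'$ in it, and each integer $1\le h\le4LB/(\kappa|Z|)$, apply Sudan's algorithm to the points

$$\Big(\operatorname{round}\Big(h\,\frac{y-v}{v'-v}\Big),\ y\Big),\qquad y\text{ in the window}.$$

Keep the nonconstant integer polynomials found. There are at most $B\cdot\mathrm{poly}$ of them, counted with multiplicity. Group them into classes under integer shifts of the argument. Each class has a unique member $a_ex^e+a_{e-1}x^{e-1}+\cdots$ with $0\le a_{e-1}<e|a_e|$, so this is done by sorting.

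At most $(B/|Z|)\cdot\mathrm{poly}$ classes occur $\kappa|Z|/(4L)$ times or more. For a representative $R$ of each, find all integers $x$ with $R(x)\in Z$, and shift $R$ so that $\{1,\dots,B\}$ contains as many of them as possible. Return $R$ if it covers enough of $Z$. This costs $|Z|\cdot\mathrm{poly}$ per class.

Suppose $|Z\cap S|\ge|Z|/2$. Then some $P=P_j$ covers at least $|Z|/(2n)$ elements of $Z$. A value has at most $d$ preimages, so it suffices to show that the class of $P$ occurs often enough.

Starting from $[1,B]$, bisect every interval whose length exceeds both 1 and its distance to the complex zeros of $P'$. At most $3d$ intervals are bisected at each level, so at most $8d\log B$ intervals result. One of them, $J$, contains at least $\kappa|Z|>2$ integers $x$ with $P(x)\in Z$. Call the corresponding values *marked*. The length $|J|$ exceeds 1, so all zeros of $P'$ are at distance at least $|J|$ from $J$. Hence $P$ is strictly monotone on $J$, and $|P''/P'|\le d/|J|$ there.

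There are at most $2|Z|/L$ windows. So at least $\kappa|Z|/(2L)$ of them contain at least $\kappa L/4\ge4\sqrt{dL}$ marked values. By monotonicity, the marked arguments of different windows span disjoint intervals. Thus in at least $\kappa|Z|/(4L)$ of these windows they span an interval $[x_0,x_0+h]$ with $h\le4L|J|/(\kappa|Z|)$. For $x$ in this interval, the mean value theorem gives

$$\Big|h\,\frac{P(x)-P(x_0)}{P(x_0+h)-P(x_0)}-(x-x_0)\Big|\le h\big(e^{dh/|J|}-1\big)\le\frac{2dh^2}{|J|}\le\frac{32dL^2B}{\kappa^2|Z|^2}<\frac12.$$

With $v=P(x_0)$ and $v'=P(x_0+h)$, rounding therefore recovers $x-x_0$ for every marked value. Each of these windows produces the polynomial $P(x_0+\cdot)$. ∎

**Lemma 5.2.** *From $\mathbf z$ one can compute, in time $B\cdot\mathrm{poly}$, a restriction $\mathbf z'$ of $\mathbf z$ with $\|\mathbf z-\mathbf z'\|_1\le4\|\mathbf z_{S^c}\|_1$, together with poly many integer polynomials that cover all but $4\Lambda\sqrt B$ elements of its support.*

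*Proof.* Given $Z\subseteq\operatorname{supp}\mathbf z$, apply Lemma 5.1 repeatedly, removing the covered elements, until it fails or fewer than $\Lambda\sqrt B$ elements remain. This uses $\mathcal O(dn\log N)$ polynomials and leaves at most $\max(\Lambda\sqrt B,2|Z\setminus S|)$ elements.

Order the support of $\mathbf z$ by decreasing modulus. Let $\sigma_b$ be the $b$th largest modulus in $\mathbf z_{S^c}$, or 0 if there is none. Let $b_0$ be the least power of two with $b_0\ge\Lambda\sqrt B$. For each power of two $b\in[b_0,Bn]$, call a prefix of the ordered support *successful* if the procedure leaves at most $2b$ of its elements.

If the whole support is successful, keep its polynomials. Otherwise bisection finds a successful prefix of some length $a$ such that the prefix of length $a+1$ is not successful. Keep the polynomials of the shorter prefix. The longer one contains more than $b$ elements outside $S$, so its last entry has modulus at most $\sigma_b$. In both cases at most $2b$ uncovered entries exceed $\sigma_b$.

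Let $\mathbf z'$ consist of all entries covered by a kept polynomial and the $2b_0$ largest remaining entries. The uncovered entries of ranks $2b+1,\dots,4b$ are at most $\sigma_b$ in modulus. Hence $\|\mathbf z-\mathbf z'\|_1\le\sum_b2b\sigma_b\le4\|\mathbf z_{S^c}\|_1$. ∎

### 5.2 Estimating the Remainder

Put $\ell=\lceil(\log B)^{1/4}\rceil$ and $K_t=2^{\ell t}$.

**Lemma 5.3.** *Let $K_t\le B$. There is an explicit list $\mathcal W_t$ of at most $\Xi$ moduli, each at most $\Xi K_t$, with the following property. For every $\mathbf r\in\mathbb C^{I_N}$ there is a set $X_t$ with $|X_t|\le\Xi K_t$, empty if $t=0$, such that each $\omega\in I_N\setminus X_t$ satisfies*

$$\sum_{\omega'\equiv\omega\ (\mathrm{mod}\ w)}|r_{\omega'}|\le\frac{\Xi\,\|\mathbf r\|_1}{K_t}$$

*for at least nine tenths of the $w\in\mathcal W_t$.*

*Proof.* Take $\mathcal W_0=(1)$, and let $1\le t\le(\log B)^{3/4}$. Divide a set of $u=2\ell^3$ points into $\ell$ equal groups. A uniformly random transversal $D$ and a fixed transversal $D'$ satisfy $\mathbb E\,2^{|D\cap D'|}=(1+1/(2\ell^2))^\ell\le1+1/\ell$. Greedy exhaustive search therefore gives transversals $D_1,\dots,D_t$ with

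$$\sum_{j<i}2^{|D_i\cap D_j|}\le(1+1/\ell)t\qquad(i\le t).$$

Index the first $2^\ell$ primes as $q_z$ with $z\in\{0,1\}^\ell$. They are at most $C\ell2^\ell$. Let $\mathcal W_t$ consist of the numbers

$$w_y=\operatorname{lcm}(q_{y|D_1},\dots,q_{y|D_t}),\qquad y\in\{0,1\}^u.$$

Put $\vartheta=200t^2\log N/2^\ell$, so that $\vartheta^t\le\Xi/K_t$. Measure the mass of a set by the $\ell^1$ norm of $\mathbf r$ on it. Let $X_t$ consist of those $\omega$ whose class modulo $w_y$ has mass above $\vartheta^t\|\mathbf r\|_1$ for more than a tenth of the $y$.

For such $\omega$ and $y$, impose the $t$ congruences one at a time. Some step $i$ keeps more than a fraction $\vartheta$ of the current mass. By averaging, we can fix $i$ and the bits of $y$ outside $D_i$ so that step $i$ does this for at least $a=\lceil2^\ell/(10t)\rceil$ values of $y|D_i$.

With these choices fixed, at most $(1+1/\ell)t$ primes can occur before step $i$. Record $i$, the fixed bits, and the residues of $\omega$ modulo these primes. The number of possible records is at most

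$$t\,2^u(C\ell2^\ell)^{(1+1/\ell)t}\le\Xi K_t.$$

For each value $z$ of $y|D_i$, the record determines the class reached before step $i$. It therefore determines a list of at most $1/\vartheta$ residues modulo $q_z$ that keep more than a fraction $\vartheta$ of its mass. These lists have at most $2^\ell/\vartheta\le a^2/(2\log N)$ entries in total.

Suppose that $J$ frequencies share a record. For each, select $a$ entries that it matches. Two frequencies match at most $\log N$ common entries. Cauchy–Schwarz gives

$$(Ja)^2\le\frac{a^2}{2\log N}\big(Ja+J^2\log N\big),$$

so $J\le a\le2^\ell$. Hence $|X_t|\le\Xi K_t$. ∎

**Lemma 5.4.** *Let $1\le k\le B$. There is an explicit list of at most $\Xi\sqrt k$ moduli $w$, with sum at most $\Xi k$, such that the exact $(w,N)$-measurements with sparsity 1 of any $\mathbf r\in\mathbb C^{I_N}$ yield a vector $\tilde{\mathbf r}$ with*

$$\|\mathbf r-\tilde{\mathbf r}\|_2\le\Xi\,\|\mathbf r\|_1/\sqrt k.$$

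*The computation takes $\log^{\mathcal O(1)}N$ operations per sample.*

*Proof.* Let $t_*$ be maximal with $K_{t_*}\le k$. At each level $t\le t_*$ use the moduli $wq$, where $w\in\mathcal W_t$ and $q$ is one of the first $\lceil\sqrt{k/K_t}\rceil$ primes. This gives the stated counts. As in §4, let $x^t_\omega$ be the median of the estimates for $\omega$ at level $t$.

Apply Lemma 3.1 with $r_\omega$ as the only signal entry. It shows that an individual estimate errs by at most five times the mass of the other frequencies in the class of $\omega$. Each other frequency is congruent to $\omega$ modulo at most $\log N$ primes $q$. Lemma 5.3, Markov's inequality and Lemma 2.2 now give

$$|x^t_\omega-r_\omega|\le\epsilon_t:=\frac{\Xi\,\|\mathbf r\|_1}{\sqrt{K_tk}}\qquad(\omega\notin X_t).$$

Also $\|\mathbf x^t\|_1\le C\|\mathbf r\|_1$, by Lemma 2.2 and (4) applied with zero signal.

Let $b_t=\lceil\Xi K_t\rceil$ be the bound for $|X_t|$. Obtain $\mathbf u^t$ from $\mathbf x^{t+1}-\mathbf x^t$ by deleting its $2b_{t+1}$ largest entries. Then $\|\mathbf u^t\|_\infty\le2\epsilon_t$. Set

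$$\tilde{\mathbf r}=\mathbf x^0+\sum_{t<t_*}\mathbf u^t.$$

Let $F_t$ be the union of $X_{t+1}$ and the positions deleted in forming $\mathbf u^t$. Then $|F_t|\le\Xi K_t$. If $t$ is the first index with $\omega\in F_t$, then $\omega\notin X_t$ and the earlier terms telescope to $x^t_\omega$. Thus $|\tilde r_\omega-r_\omega|\le(2t_*+1)\epsilon_t$. These frequencies contribute at most $\Xi\|\mathbf r\|_1^2/k$ to the squared error.

At every other frequency, $\tilde r_\omega=x^{t_*}_\omega$. The errors there are at most $\epsilon_{t_*}\le\Xi\|\mathbf r\|_1/k$ each and have total modulus at most $C\|\mathbf r\|_1$. So they also contribute at most $\Xi\|\mathbf r\|_1^2/k$. ∎

### 5.3 The Improved Error Bound

*Proof of part (ii) of Theorems 1.1 and 1.2.* Choose $k=B/\Xi$, with the constant in $\Xi$ so large that Lemma 5.4 uses at most $\sqrt B$ moduli and at most $B$ samples. If this makes $k<1$, return $\mathbf z$, since (8) then already implies the claim. Otherwise append these samples to the list of points. The first algorithm ignores them, which affects only the constant in part (i).

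Compute $\mathbf z'$ by Lemma 5.2 and put $\mathbf r=\mathbf c-\mathbf z'$. We need the class sums of $\mathbf z'$ for every modulus $w$ and each of the $\mathcal O(\log N)$ shifts $t\in T$. The uncovered entries are handled directly, at a cost of $\mathcal O(\Lambda\sqrt B\cdot\sqrt B)$ per shift.

Assign each covered entry to one polynomial $R$ and one argument $x\in\{1,\dots,B\}$. For each $R$ and $t$, form

$$G(Y)=\sum_{x\text{ assigned to }R}z'_{R(x)}\,\psi(R(x)t/N)\,Y^x.$$

The moduli have sum at most $B$, so a remainder tree [BM] computes all $G\bmod(Y^w-1)$ in $\mathcal O(B\log^2B)$ operations. Since $R$ has integer coefficients, $R(x)\bmod w$ depends only on $x\bmod w$. Adding the coefficient of $Y^a$ to the class $R(a)\bmod w$ therefore gives the required class sums. The total time is $B\cdot\mathrm{poly}$.

Subtract these from the class sums of $\mathbf c$, apply Lemma 5.4, and output $\mathbf x=(\mathbf z'+\tilde{\mathbf r})^{\rm opt}_{Bn}$. By the triangle inequality,

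$$\|\mathbf c-\mathbf x\|_2\le\|\mathbf c-\mathbf c^{\rm opt}_{Bn}\|_2+2\|\mathbf r-\tilde{\mathbf r}\|_2\le\|\mathbf c-\mathbf c^{\rm opt}_{Bn}\|_2+\frac{\Xi}{\sqrt B}\|\mathbf r\|_1.$$

Finally, $\|\mathbf r\|_1\le\|\mathbf c-\mathbf z\|_1+4\|\mathbf z_{S^c}\|_1$, which is bounded by (8). ∎

## 6 Lower Bounds

*Proof of Proposition 1.3.* Answer every query with 0, and let $t_1,\dots,t_m$ be the points queried. In both parts the output must be zero.

(i) Assume $\Gamma\ge1$ and put $h=\max(1,\lfloor n/2\rfloor)$. The noise $\xi_i=-F(t_i)$ produces the same run, so

$$\|\mathbf c(F)\|_2^2\le\frac{\Gamma^2}m\sum_i|F(t_i)|^2\tag{9}$$

for every $F$ with $n$ blocks. In particular $m\ge Bn$. For a nonadaptive algorithm, (9) also holds for the difference of two such functions, since the samples of one are noisy samples of the other. In either case it holds for $2h$ blocks.

Let $g(t)=B^{-1/2}\sum_{b=1}^Be^{ibt}$ and $R=48\pi\Gamma^2$. The mean of $|g|^2$ on $[-\pi,\pi]$ is 1, and the region $|t|>R/B$ contributes at most $\pi/R$ to it. Given $t_0$, give $t_i$ the weight $v_i=|g(t_i-t_0)|^2/m$, and call it *near* if its circular distance from $t_0$ is at most $R/B$. By averaging, choose $t_0$ so that the total weight is at most 3, the points that are not near have weight at most $3\pi/R$, and at most $mR/B$ points are near.

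Arrange disjoint blocks in $h$ groups of $D=\lfloor(N-1)/(Bh)\rfloor$. A greedy choice gives at least $(D/4)^{h/2}$ selections of one block per group, any two of which differ in at least $h/2$ groups. To a selection with offsets $a_1,\dots,a_h$, associate

$$F(t)=g(t-t_0)\,h^{-1/2}\sum_{l=1}^h\pm e^{ia_lt}.$$

For random signs, $\mathbb E|F(t_i)|^2/m=v_i$. So we can fix the signs such that the sum of $|F(t_i)|^2/m$ is at most 6 over the near points and at most $6\pi/R$ over the others.

The coefficient vectors of these functions have mutual distance at least 1. By (9), the vectors $(F(t_i)/\sqrt m)_{t_i\text{ near}}$ have mutual distance at least $1/(2\Gamma)$, and they lie in a ball of radius $\sqrt6$. Comparing volumes gives

$$(D/4)^{h/2}\le(1+4\sqrt6\,\Gamma)^{2mR/B}.$$

Together with $m\ge Bn$, this proves (i).

(ii) Among the coefficient vectors on $16m$ fixed frequencies, those whose samples vanish form a subspace of codimension at most $m$. Some coordinate vector is within distance $1/4$ of it. Its projection $\mathbf c$ satisfies $\|\mathbf c\|_2\ge3/4$, $\|\mathbf c-\mathbf c^{\rm opt}_{Bn}\|_2\le1/4$ and $\|\mathbf c\|_1\le4\sqrt m$. Hence $3/4\le1/4+4\Theta\sqrt m$. ∎

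## 7 Conclusion

For fixed $n$ and $d$ and $B\ge\log N$, stable recovery of $P(n,d,B)$-structured functions from fixed points requires $\Theta(B\log(2N/B))$ samples. Explicit points attain this bound with nearly linear-time decoding. When $\log B\gg(\log\log N)^4$, they also attain the best tail factor possible for this many samples, up to $B^{o(1)}$.

The dependence on $n$ and $d$ is not settled here: our lower bound is linear in $n$, while Theorem 1.1 has a large polynomial factor. It is also open whether $\Xi$ can be replaced by a power of $\log N$. The analysis assumes exact arithmetic and its constants are very large, so we make no claim about practical performance.
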